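# Optimal High-Probability Speed-up in Decentralized Stochastic Optimization with Heterogeneous Agents and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the probability of failure can decay in decentralized stochastic optimization when agents have different costs and the noise is heavier than sub-Gaussian. Armacki, Cai and Sayed showed that, under light tails, gradient tracking combines high-probability convergence, linear speed-up in the number of agents $n$, and arbitrary heterogeneity. We prove that this combination extends to sub-exponential noise and no further, whatever the algorithm. If the noise tails decay like $e^{-\phi(u)}$, the minimax probability of missing a fixed accuracy after $T$ rounds is $\exp(-\Theta(\phi(n)T))$, for both non-convex and Polyak-Łojasiewicz costs. The speed-up of the tail exponent is therefore $n^\beta$ for sub-Weibull noise of order $\beta$, and only $\log n$ under finite variance. In both cases it remains linear if the agents share one cost. For non-convex costs our bounds are finite-time and dimension-free, and the exponents match up to constants. They also reveal an intermediate regime with speed-up $\sqrt n$, which occurs even if all local gradients agree at the initial model.

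## 1 Introduction

In decentralized learning, $n$ agents use local stochastic gradients and communication with their neighbours to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i\in[n]}f_i(x)\Big\}.\tag{1}$$

Two properties are expected of a good method. It should tolerate arbitrary differences between the costs $f_i$, and it should make $n$ agents as effective as one agent with $n$ times more samples. Gradient tracking (GT) has both properties in the mean-squared error (MSE) sense.

Armacki, Cai and Sayed [1] recently carried them over to high-probability (HP) guarantees, under a relaxed sub-Gaussian condition. For Polyak-Łojasiewicz (PŁ) costs, their result bounds the error $X$ after $T$ rounds, for large $T$, by

$$\mathbb P(X>\epsilon)\le\exp(-TE),\qquad E\text{ proportional to }n.\tag{2}$$

We call $E$ the *tail exponent*, so that confidence $1-\delta$ costs $\log(1/\delta)/E$ rounds. The experiments in [1] measure speed-up through this tail decay, and the first direction proposed there for future work is heavy-tailed noise, handled by clipping or normalization.

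For one agent, clipping recovers exponential tails from a moment bound, so one may expect (2) to survive. We show that it does not, and we identify what replaces it.

### 1.1 Literature Review

**Centralized HP Results.** Clipping and normalization give HP guarantees for non-convex costs under a bounded $p$-th moment, e.g., [2, 3]. The optimal dependence on $\delta$ for convex costs is studied in [4, 5], following the theory of mean estimation [6]. The work [7] bounds the long-term tail decay of (clipped) SGD from both sides. All of these concern a single cost.

**Decentralized MSE Results.** Linear speed-up of GT without a heterogeneity bound is proved in [8, 9], and the work [10] gives lower bounds on its network dependence. Under bounded variance, the optimal round complexity of zero-respecting methods is found in [11]. Under heavy tails, normalized tracking methods are analyzed in expectation in [12, 13].

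**Decentralized HP Results.** Besides [1], the work [14] studies decentralized SGD with clipping under heavy tails. Closest to ours is [15], which treats distributed convex problems by clipping around learned shifts. There the noise term of the complexity scales as $1/n$, while other terms also carry the factor $\log(1/\delta)$ and do not scale as $1/n$. We show that terms of the second kind cannot be removed. We know of no earlier algorithm-independent result on how heterogeneity limits the growth of the tail exponent in $n$.

**Table 1.** Order of the optimal tail exponent for non-convex costs (Theorem 2), shown for noise level $\sigma=\epsilon$. Here $K=L\Delta_f/\epsilon^2$ and $H=\Delta_g/\epsilon^2$, where $L$ is the smoothness constant, $\Delta_f$ the initial optimality gap and $\Delta_g$ the initial heterogeneity. The second column gives an achievable exponent, for comparison.

| Noise | Identical costs | $n\le K$ | $K\le n\le K+H$ | $n\ge K+H$ |
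|---|---|---|---|---|
| Sub-exponential | $n$ | $n$ | $n$ | $n$ |
| Sub-Weibull, order $\beta$ | $nK^{\frac{\beta-1}2}$ | $n^{\frac{1+\beta}2}K^{\frac{\beta-1}2}$ | $n^\beta$ | $n(K+H)^{\beta-1}$ |
| Moment $p\in(1,2]$ | $\frac{n\log K}{\sqrt K}$ | $\frac{\sqrt n\log K}{\sqrt K}$ | $\log n$ | $\frac{n\log(K+H)}{K+H}$ |

### 1.2 Contributions

1. For the stationarity measure of [1] and arbitrary heterogeneity, we find the minimax tail exponent up to constants (Theorem 1). Under finite variance, every method pays a term of order $\frac{L\Delta_f\log(1/\delta)}{T\log n}$.

2. For algorithms that may choose which points to report, we find the minimax exponent for every $n$ and every initial heterogeneity (Theorem 2 and Table 1). It is attained by a tracking method with clipped increments.

3. For PŁ costs we find the optimal dependence on $n$ (Theorem 3). In all three settings, the exponent is linear in $n$ under arbitrary heterogeneity if and only if the noise class is sub-exponential (Corollary 1).

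**Technical Challenges and Novelty.** The cheapest way to bias the average gradient by $\epsilon$ under heavy tails is for *one* agent to conceal a gradient of size $n\epsilon$. With identical costs the other agents would expose it, but with heterogeneous costs they cannot. This combines the one-big-jump principle [16] with the observation from Byzantine learning that heterogeneity disguises outliers [17]. The $\sqrt n$ regime needs a different construction, in which one agent conceals a narrow barrier at an unknown location.

For the upper bounds, a union bound over agents and iterations is too weak. We instead control the total area under the tracking errors, using a reflected random walk (for the tails of such areas, see [18]). We borrow the metric median of Nemirovski and Yudin [19], centered and shifted clipping [15, 20, 21], Lepski's rule [22], Yurinskii's martingale argument [23] and successive halving [24].

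**Paper Organization.** Section 2 gives the model, Section 3 the methods, Section 4 the results and Section 5 the conclusion. Proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The projection onto the closed ball with center $y$ and radius $r$ is $\Pi_{y,r}$. The positive constants $c,C$ may change between lines and depend only on the moment order $p$ below. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Problem Setup

The agents form a strongly connected graph of diameter at most $D\ge1$ and share an initial model $x^1$. In round $t\in[T]$, agent $i$ queries its oracle at its model $x_i^t$ and sends messages to its neighbours. An exact average can be computed and distributed in $2D$ rounds along spanning trees.

Our lower bounds ignore the graph. They allow each $x_i^t$ to be any measurable function of all earlier oracle answers and an independent random seed. Algorithms know $T$, the accuracy $\epsilon$ and the parameters in the following assumptions.

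**Assumption 1.** Each $f_i$ has $L$-Lipschitz gradients. With $f^\star=\inf f$ and some $\Delta_g\in[0,\infty]$,

$$f(x^1)-f^\star\le\Delta_f,\qquad \frac1n\sum_{i\in[n]}\|\nabla f_i(x^1)-\nabla f(x^1)\|^2\le\Delta_g.$$

These are the conditions on the cost used in [1]. The value $\Delta_g=\infty$ means arbitrary heterogeneity.

**Assumption 2.** For some $\mu\in(0,L]$ and all $x$, we have $2\mu(f(x)-f^\star)\le\|\nabla f(x)\|^2$.

**Definition 1.** A *tail profile* is a non-decreasing function $\phi$ on $[1,\infty)$ such that $\phi(1)=1$, $\phi(u)\ge1+\log u$, and $\phi(u)/u$ is non-increasing.

The main examples are $\phi_\beta(u)=1+(u^\beta-1)/\beta$ for $\beta\in(0,1]$, and $\phi_0(u)=1+\log u$.

**Assumption 3.** Each query uses a fresh independent sample. A query of agent $i$ at $x$ returns $g=\nabla f_i(x)+z$, where

$$\mathbb Ez=0,\qquad\mathbb E\|z\|^p\le\sigma^p,\qquad\mathbb P(\|z\|>\sigma u)\le e^{1-\phi(u)}\quad\text{for all }u\ge1.$$

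Either $p=2$ and $\phi$ is any tail profile, or $p\in(1,2)$ and $\phi=\phi_0$.

For $\phi_0$ the tail condition follows from Markov's inequality, so this is exactly the bounded $p$-th moment model. The profile $\phi_\beta$ gives sub-Weibull noise. The profile $\phi_1(u)=u$ gives sub-exponential noise, which includes sub-Gaussian noise.

We consider three errors:

$$X_{\rm avg}^2=\frac1{nT}\sum_{i,t}\|\nabla f(x_i^t)\|^2,\qquad X_{\rm rep}=\frac1M\sum_{j\in[M]}\|\nabla f(\hat x^j)\|,\qquad X_{\rm PL}^2=\frac\mu n\sum_i\big(f(x_i^T)-f^\star\big).$$

The first and third are the measures of [1]. In the second, $\hat x^1,\dots,\hat x^M$ is any finite list that the algorithm reports after round $T$, for instance a single point.

Let $\delta_T$ be the infimum over algorithms of the worst-case probability of $X>\epsilon$. The *optimal tail exponent* is of order $E$ if $-\frac1T\log\delta_T\asymp E$ for all large $T$.

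With $q=p/(p-1)$, all results are expressed through

$$I(s)=\begin{cases}(s/\sigma)^q,&s\le\sigma,\\ \phi(s/\sigma),&s\ge\sigma,\end{cases}\qquad\qquad J(u)=\min\{nI(u),\,I(nu)\}.\tag{3}$$

Informally, $I(s)$ is the log-probability cost of one sample that conceals a gradient of size $s$. The two terms of $J$ correspond to all agents concealing $u$, and to one agent concealing $nu$. Finally, set

$$K=\frac{L\Delta_f}{\epsilon^2},\qquad H=\frac{\Delta_g}{\epsilon^2},\qquad G=\sqrt{L\Delta_f},\qquad b_0=D+\frac1n\Big(\frac\sigma\epsilon\Big)^q,$$

$$m=\min\big\{\max\{n,\sqrt{nK}\},\,K+H\big\}.$$

## 3 The Clipped Tracking Method

Our methods run in $N$ stages, with batch size $b=\lfloor T/(5N)\rfloor$. In stage $k$ all agents hold the same model $x^k$, draw at most two batches, and average exactly. For non-convex costs, $N$ is the power of two in $[K,2K)$.

The *median* of a batch is a sample that minimizes the radius of a ball centered at it and containing more than half of the batch. Given local centers $y_i$ and fresh samples $g_{i,1},\dots,g_{i,b}$, the *clipped mean* is

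$$v=\frac1{nb}\sum_{i\in[n]}\sum_{j\in[b]}\Pi_{y_i,2B}(g_{i,j}).\tag{4}$$

For $0<u\le s$, the clipping level is chosen from

$$\theta(u,s)=\min\Big\{\frac{I(u)}u,\frac{I(s)}s\Big\},\qquad B(u,s)=10^3\Big(u+\frac1{\theta(u,s)}\Big).$$

> **Algorithm 1 (clipped tracking).** Set $B=B(\epsilon,m\epsilon)$.
>
> 1. Agent $i$ computes the median of $bN$ samples at $x^1$ and applies $\Pi_{0,(K+H)\epsilon}$ to obtain $y_i^1$. There is no projection if $H=\infty$.
> 2. For $k=1,\dots,N$:
>    - if $k\ge2$, agent $i$ computes the median $\hat g_i^k$ of $b$ samples at $x^k$ and sets $y_i^k=\Pi_{y_i^{k-1},4\epsilon}(\hat g_i^k)$;
>    - the agents compute the clipped mean $v^k$ at $x^k$, with centers $y_i^k$;
>    - they set $x^{k+1}=x^k-\frac\epsilon L\frac{v^k}{\|v^k\|}$, with $0/0=0$.
> 3. Report $x^1,\dots,x^N$.

A local gradient moves by at most $\epsilon$ per stage. The tracker $y_i^k$ can therefore follow it, while a corrupted batch displaces the tracker by at most $4\epsilon$.

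The second method uses the *point estimate* $v(u)$. This is the clipped mean with $B=B(u,nu)$, centered at the local medians of a preceding batch at the same point. The constant $C_1$ below is that of Lemma 4.

> **Algorithm 2 (robust descent).** For $k=1,\dots,N$, set $x^{k+1}=x^k-v^k/L$, with $v^k$ chosen as follows.
>
> *Option I (non-convex costs).* Each stage lasts $\lfloor T/N\rfloor$ or $\lceil T/N\rceil$ rounds. Let $u_j=2^j\epsilon$, and let $\bar j$ be the first index with $u_{\bar j}\ge6\sqrt N\epsilon$. From the same two batches compute $v_j=v(u_j)$ for $0\le j<\bar j$, and put $v_{\bar j}=0$. Take $v^k=v_j$ for the smallest $j$ such that $\|v_j-v_l\|\le2C_1u_l$ for all $j<l\le\bar j$.
>
> *Option II (PŁ costs).* Use $N=\lceil\frac L\mu\log(e+\mu\Delta_f/\epsilon^2)\rceil$ and $v^k=v(\epsilon)$. Hold $x^{N+1}$ until round $T$.

Both methods fit in $T$ rounds when $b\ge D$. In parts 2 of the theorems, they are run with accuracy parameter $\epsilon/C$.

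## 4 Main Results

### 4.1 Preliminaries

We begin with properties of the functions in (3).

**Lemma 1.**

1. $I$ is non-decreasing, $I(s)\le(s/\sigma)^r$ for $r\in[1,q]$, and $I(rs)\le r^qI(s)$ for $r\ge1$.
2. Both $I(s)/s$ and $I(s)/s^2$ are non-decreasing on $(0,\sigma]$ and non-increasing on $[\sigma,\infty)$. Hence $I(w)\ge\theta(u,s)\min\{w,s\}$ for all $w\ge u$.
3. $b_0J(r\epsilon)\ge1+\log r$ for $r\ge1$.

The next result gives the oracle used in the lower bounds.

**Lemma 2.** Let $d=1$ and $f_i'=r+h$, where $|h|\le s$ everywhere. Let $\pi(s)=\frac12e^{-2I(s)}$, and let $\omega\in\{0,1\}$ vanish with probability $\pi(s)$. Then the *masked oracle*

$$g=r(x)+\frac{\omega\,h(x)}{1-\pi(s)}$$

satisfies Assumption 3. Moreover, $\log(1/\pi(s))\le3\max\{1,I(s)\}$.

The upper bounds rest on the following two results.

**Lemma 3.** Let Assumption 3 hold, $0<u\le s$, $\theta=\theta(u,s)$, $B=B(u,s)$, $b\ge60$ and $nb\ge(\sigma/u)^q$. Let $e_i$ be the distance between $\nabla f_i(x)$ and the median of $b$ samples of agent $i$ at $x$.

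1. For $w\ge200\sigma$, we have $\mathbb P(e_i>w)\le e^{-bI(w)/12}$.
2. We have $\mathbb P\big(\sum_i\min\{(e_i-B)_+,3s\}>2nu\big)\le e^{-nb\theta u/72}$.
3. For fixed centers, the clipped mean (4) satisfies
$$\|v-\nabla f(x)\|\le\frac1n\sum_i\big(\|y_i-\nabla f_i(x)\|-B\big)_++u+Z,$$
where $\mathbb E\exp\big(cnb\theta(Z-Cu)\big)\le1$.

**Lemma 4.** There are constants $c_1>0$ and $C_1\ge1$ such that, if $b\ge60$ and $nb\ge(\sigma/u)^q$, then

$$\mathbb P\big(\|v(u)-\nabla f(x)\|>C_1u\big)\le2e^{-c_1bJ(u)}.$$

### 4.2 Non-convex Costs

In this subsection the problem class is given by Assumptions 1 and 3, and $K\ge576$. We start with the measure used in [1].

**Theorem 1.** Let $\Delta_g\ge nL\Delta_f$ and

$$E_{\rm avg}=\min\Big\{nI(\epsilon),\ \frac{I(nG)}K\Big\}.$$

1. For every $T$ and every algorithm, some instance with $d=1$ has $\mathbb P(X_{\rm avg}>\epsilon)\ge\frac14e^{-CTE_{\rm avg}}$.
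2. If $T\ge CKb_0$, Algorithm 2 with Option I satisfies $\mathbb P(X_{\rm avg}>\epsilon)\le e^{-cTE_{\rm avg}}$ on every instance, in every dimension.

**Remark 1.** Let $p=2$, $nG\ge\sigma$ and $\delta<1/16$. Part 2 gives a method that achieves, with probability at least $1-\delta$,

$$X_{\rm avg}^2=\mathcal O\bigg(\sigma\sqrt{\frac{L\Delta_f}{nT}}+\frac{DL\Delta_f}T+\frac{\log(1/\delta)}T\Big[\frac{\sigma^2}n+\frac{L\Delta_f}{\phi(n\sqrt{L\Delta_f}/\sigma)}\Big]\bigg).\tag{5}$$

Part 1 shows that the last term is necessary whenever it is below $L\Delta_f$ (see Appendix E). The first two terms are the optimal MSE terms of [11].

Compared with the rate $\log(d/\delta)/\sqrt{nT}$ of [1], the bound (5) is dimension-free, needs only finite variance, and moves $\log(1/\delta)$ to a term of order $1/T$. The method, however, is more elaborate than GT.

**Remark 2.** For fixed $\delta$ and $T\to\infty$, the first term of (5) dominates, so linear speed-up holds in that sense. What is lost is the speed-up in the cost of confidence. Under finite variance, with the other parameters fixed, the last term dominates once $\log(1/\delta)$ exceeds $(D+\sqrt{T/n})\log n$ by a constant factor.

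The measure $X_{\rm avg}$ charges the algorithm for its first rounds. One might hope to recover linear speed-up by discarding them, or by assuming that the agents initially agree. The next theorem settles both questions. Its upper bound uses the following control of the trackers. Let

$$E_{\rm rep}=n\min\Big\{I(\epsilon),\ \frac{I(m\epsilon)}m\Big\}.$$

**Lemma 5.** If $T\ge CKb_0$, then with probability at least $1-2e^{-cTE_{\rm rep}}$, Algorithm 1 with parameter $\epsilon$ satisfies

$$\frac1{nN}\sum_{i,k}\big(\|y_i^k-\nabla f_i(x^k)\|-B\big)_+\le8\epsilon.$$

**Theorem 2.** Let $\Delta_g\in[0,\infty]$.

1. For every $T$ and every algorithm, some instance with $d=1$ has $\mathbb P(X_{\rm rep}>\epsilon)\ge\frac14e^{-CTE_{\rm rep}}$.
2. If $T\ge CKb_0$, Algorithm 1 satisfies $\mathbb P(X_{\rm rep}>\epsilon)\le3e^{-cTE_{\rm rep}}$ on every instance, in every dimension.

**Remark 3.** Consider finite variance, $\epsilon\le\sigma$ and $n\le K$. Up to a logarithm,

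$$E_{\rm rep}\asymp\min\Big\{\frac{n\epsilon^2}{\sigma^2},\ \frac{\sqrt n\,\epsilon}{\sqrt{L\Delta_f}}\Big\}.$$

The square-root term takes over at $n\approx\sigma^4/(\epsilon^2L\Delta_f)$. When $\sigma^2\ll L\Delta_f$, this is far below $\sigma^2/\epsilon^2$, the size at which MSE speed-up saturates.

The hard instance has $\Delta_g=0$, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le L\Delta_f$ for all $x$. The usual bounded-heterogeneity condition therefore does not remove this regime.

Part 1 covers algorithms that report a single point. Such algorithms also attain the upper bound, up to logarithmic factors, in the two regimes with sublinear speed-up.

**Proposition 1.** Let $n\le K+H$, $\Lambda=\log_2N$ and $T\ge C\Lambda Kb_0$. Some algorithm reports one point $\hat x$ with

$$\mathbb P\big(\|\nabla f(\hat x)\|>C\Lambda\epsilon\big)\le(\Lambda+3)e^{-cTE_{\rm rep}/\Lambda}.$$

### 4.3 PŁ Costs

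We now add Assumption 2.

**Theorem 3.** Let $\Delta_f\ge2\epsilon^2/\mu$ and $\Delta_g\ge4n\epsilon^2$. Let $N$ be as in Option II.

1. For every $T$ and every algorithm, some instance with $d=1$ and $\mu$-strongly convex quadratic local costs has $\mathbb P(X_{\rm PL}>\epsilon)\ge\frac14e^{-CTJ(\epsilon)}$.
2. If $T\ge CNb_0$, Algorithm 2 with Option II satisfies $\mathbb P(X_{\rm PL}>\epsilon)\le CNe^{-cTJ(\epsilon)/N}$ on every instance, in every dimension.

The two exponents differ by the factor $N$, which does not depend on $n$. Together, the theorems locate the limit of (2).

**Corollary 1.** Let $\Delta_g=\infty$, and fix all parameters except $n$, $D$ and $T$. For each of the three errors, the optimal tail exponent is $\Theta(\phi(n))$, with constants independent of $n$ and $D$. It is linear in $n$ if and only if $\inf_u\phi(u)/u>0$, that is, if and only if the noise class is sub-exponential. If instead $f_1=\dots=f_n$, the exponent is $\Omega(n)$ for every tail profile.

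**Remark 4.** Under finite variance, no combination of clipping, normalization and bias-correction, even with a central server, can give the PŁ rate $\mathcal O\big(\frac{\log(1/\delta)}{nT}\big)$ of [1] for all $\delta$ under arbitrary heterogeneity. The best failure probability is $n^{-\Theta(T)}$, rather than $e^{-\Theta(nT)}$.

## 5 Conclusion

Heterogeneity and heavy tails are each compatible with a tail exponent linear in $n$, but together they are not. Sub-exponential noise is the exact boundary, and we have found the optimal speed-up beyond it. Three questions remain open: the factor $N$ in Theorem 3, the logarithms in Proposition 1, and whether a single-loop gossip method can attain the same exponents.

# Appendix

Appendix A lists standard facts, and Appendix B proves Lemmas 1–4. Appendix C sets up the hard instances. Appendix D proves the theorems, and Appendix E derives their consequences for the speed-up.

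## A Useful Inequalities

Smoothness gives $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$. For any $v$, with $e=\|v-\nabla f(x)\|$, it also gives

$$f(x-v/L)\le f(x)-\frac1{2L}\|\nabla f(x)\|^2+\frac{e^2}{2L},\tag{6}$$

$$f\Big(x-\frac\epsilon L\frac v{\|v\|}\Big)\le f(x)-\frac\epsilon L\Big(\|\nabla f(x)\|-2e-\frac\epsilon2\Big).\tag{7}$$

*Chernoff's bound.* If $W_k$ are adapted and $\mathbb E[e^{\nu W_k}\mid\text{past}]\le1$ for some $\nu>0$, then $\mathbb P(\sum_kW_k>t)\le e^{-\nu t}$.

*Le Cam's inequality* [25, Lemma 2.3]. If two laws $P,Q$ on a finite set have affinity $\rho=\sum\sqrt{PQ}$, then $\sum\min\{P^{\otimes r},Q^{\otimes r}\}\ge\frac12\rho^{2r}$.

## B Technical Results

**Proof of Lemma 1.** Parts 1 and 2 follow from $q\ge2$ and Definition 1. For part 3, we first show that

$$I(rs)\ge(1+\log r)\min\{1,I(s)\}.$$

This is immediate if $s\ge\sigma$ or $rs\le\sigma$. Otherwise, put $t=s/\sigma$. Since $t(1+\log(1/t))\le1$, we have

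$$I(rs)\ge1+\log(rt)\ge t(1+\log r)\ge(1+\log r)I(s).$$

Apply this inequality with $s=\epsilon$ and with $s=n\epsilon$. It gives $J(r\epsilon)\ge(1+\log r)\min\{1,n(\epsilon/\sigma)^q\}$, and the minimum is at least $1/b_0$. ∎

**Proof of Lemma 2.** Write $\pi=\pi(s)\le\frac12$. The noise equals $-h(x)$ with probability $\pi$ and $\frac\pi{1-\pi}h(x)$ otherwise, so it is centered. If $s\le\sigma$, it is bounded by $\sigma$ and the assumption holds.

If $s>\sigma$, then $2\pi\le\sigma^2/s^2$. Hence $\mathbb Ez^2\le2\pi s^2\le\sigma^2$, and the second value of the noise is at most $2\pi s\le\sigma$ in magnitude. So, for $u\ge1$, the probability $\mathbb P(|z|>\sigma u)$ vanishes if $u\ge s/\sigma$, and is at most $\pi\le e^{-\phi(u)}$ otherwise. The bound on $\log(1/\pi)$ is immediate. ∎

**Proof of Lemma 3.** By Lemma 1,

$$\frac1\theta\ge\frac u{I(u)}\ge\max\Big\{\sigma,\frac{\sigma^2}u,\frac{\sigma^q}{u^{q-1}}\Big\}.$$

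Consequently,

$$B\ge10^3(u+\sigma),\qquad\sigma^2/B\le u,\qquad\sigma^pB^{1-p}\le u.\tag{8}$$

*Part 1.* Suppose that more than half of the samples lie within $r=w/3$ of $\nabla f_i(x)$. Then the median has a ball of radius at most $2r$ containing a majority. The two majorities intersect, so $e_i\le3r$. Therefore

$$\mathbb P(e_i>w)\le\big(4e^{1-\phi(r/\sigma)}\big)^{b/2}\le e^{-b\phi(r/\sigma)/4}\le e^{-bI(w)/12}.$$

Here we used $\phi(r/\sigma)\ge1+\log66\ge2(1+\log4)$ and $\phi(r/\sigma)\ge I(w)/3$.

*Part 2.* Let $\nu=b\theta/72$. For $0\le y\le3s$, Lemma 1 gives $I(B+y)\ge\theta y/3$. By part 1,

$$e^{\nu y}\,\mathbb P(e_i>B+y)\le e^{-bI(B+y)/24}\le\frac{\sigma^2}{(B+y)^2}.$$

Integrating over $y$ gives

$$\mathbb E\exp\big(\nu\min\{(e_i-B)_+,3s\}\big)\le1+\nu\sigma^2/B\le e^{\nu u}.$$

The claim follows from independence and Chernoff's bound.

*Part 3.* For a projected sample $w=\Pi_{y_i,2B}(g)$, we have

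$$\|w-g\|\le(\|y_i-\nabla f_i(x)\|-B)_++(\|z\|-B)_+.$$

By (8), the last term has mean at most $\sigma^pB^{1-p}\le u$. This gives the stated inequality with $Z=\|v-\mathbb Ev\|\le4B$.

Enumerate the $nb$ projected samples as $w_l$, and let $w_l'$ be independent copies. Projections are non-expansive, so $\|w_l-w_l'\|\le4B$ and $\mathbb E\|w_l-w_l'\|^p\le(2\sigma)^p$. Symmetrization with random signs gives

$$\mathbb E[nbZ]\le\mathbb E\Big(\sum_l\|w_l-w_l'\|^2\Big)^{1/2}\le\mathbb E\Big(\sum_l\|w_l-w_l'\|^p\Big)^{1/p}\le2\sigma(nb)^{1/p}\le2nbu.$$

The Doob martingale differences of $nbZ$ are bounded by $4B$. Their conditional second moments are at most

$$\mathbb E\|w_l-w_l'\|^2\le(4B)^{2-p}(2\sigma)^p\le8Bu.$$

Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $\mathbb E\exp\big(\frac{nb}{4B}(Z-4u)\big)\le1$.

If $\theta u\le1$, then $B\le2000/\theta$, and the claim follows from Jensen's inequality. If $\theta u>1$, then $Z\le8000u$ surely, and the claim is immediate. ∎

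**Proof of Lemma 4.** Apply Lemma 3 with $s=nu$, so that $n\theta u=J(u)$. Outside the event in part 2, no term of the sum is truncated, because a truncated term would equal $3nu$. Hence $\frac1n\sum_i(e_i-B)_+\le2u$.

Conditionally on the medians, part 3 gives $Z\le(C+1)u$ except with probability $e^{-cbJ(u)}$. Adding the two failure probabilities completes the proof. ∎

## C Analysis Setup

All hard instances have $d=1$ and $x^1=0$. Let $\gamma=\mu$ for $X_{\rm PL}$ and $\gamma=L$ otherwise. For $a>0$ and $k\in[n]$, the *pair* $\mathcal Q(a,k)$ consists of the two instances

$$f_i'(x)=\gamma x\pm\frac{na}k\mathbf 1\{i\le k\}.$$

Agents $i\le k$ use masked oracles with $r(x)=\gamma x$ and $s=na/k$, and the other agents use exact oracles. Both instances have optimality gap $a^2/(2\gamma)$ and heterogeneity at most $na^2/k$.

The two global derivatives are $f_\pm'(x)=\gamma x\pm a$. For every $x$ they satisfy

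$$|f_+'(x)|+|f_-'(x)|\ge2a,\qquad f_+'(x)^2+f_-'(x)^2\ge2a^2.\tag{9}$$

In particular, if $a=2\epsilon$, any fixed collection of models and reported points has $X>\epsilon$ for at least one sign. This holds for each of the three errors.

With probability $\pi(s)^{kT}$, all masks vanish and every answer is $\gamma x$, whatever the sign. Thus, for every algorithm, one instance of $\mathcal Q(2\epsilon,k)$ satisfies

$$\mathbb P(X>\epsilon)\ge\tfrac12\,\pi(2n\epsilon/k)^{kT}.\tag{10}$$

The next lemma combines bounds of this type with the classical two-point bound for mean estimation [6].

**Lemma 6.** Consider the setting of any of the three theorems. Let $s\ge\epsilon$ and $n(\epsilon/s)^2\le w\le n\epsilon/s$. Suppose that every algorithm fails on some instance with probability at least $\frac14\exp(-CTw\max\{1,I(s)\})$. Then the same holds with $\frac14\exp(-CT\min\{nI(\epsilon),wI(s)\})$, for a larger $C$.

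**Proof.** Suppose first that $\epsilon>\sigma/8$. Then $\max\{1,I(s)\}\le CI(s)$. By Lemma 1,

$$\frac{I(s)}s\le\frac{I(8s)}s\le\frac{I(8\epsilon)}\epsilon\le8^q\frac{I(\epsilon)}\epsilon.$$

Hence $wI(s)\le CnI(\epsilon)$, and the claim follows from the hypothesis.

Now let $\epsilon\le\sigma/8$ and $a=2\epsilon$. Give all agents $f_i'(x)=\gamma x\pm a$ and the oracle $\gamma x+\xi$, where $\xi$ has mean $\pm a$ and is chosen as follows.

- If $p=2$, let $\xi\in\{-\sigma/2,\sigma/2\}$. The noise is bounded by $\sigma$, and the two laws have affinity $\sqrt{1-4a^2/\sigma^2}$.
- If $p<2$, let $\varpi=(2a/\sigma)^q\le\frac14$. Let $\xi=\pm a/\varpi$ with probability $\varpi$, and $\xi=0$ otherwise. Then $\mathbb E|\xi|^p=(\sigma/2)^p$, so Assumption 3 holds. The affinity is $1-\varpi$.

In both cases the affinity is at least $e^{-CI(\epsilon)}$. The run is the same function of the seed and the $nT$ variables $\xi$ under either sign. By (9) and Le Cam's inequality, one sign has failure probability at least $\frac14e^{-CTnI(\epsilon)}$.

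If $s\ge\sigma$, this bound and the hypothesis together give the claim. If $s<\sigma$, then $wI(s)\ge n\epsilon^2I(s)/s^2\ge nI(\epsilon)$, so this bound alone suffices. ∎

In the upper bounds we prove $X\le C\epsilon$ for the method run with parameter $\epsilon$. This is enough. By Lemma 1, replacing $\epsilon$ with $\epsilon/C$ changes $K$, $H$, $m$, $N$, $b_0$ and all exponents only by constant factors. The lower bounds on $T$ ensure that $b/b_0$ exceeds any required constant and that $bN\ge T/10$.

## D Proofs of the Main Results

### D.1 Proofs for Non-convex Costs

**Proof of Theorem 1, part 1.** Use the pair $\mathcal Q(G,1)$, which has gap $\Delta_f/2$ and heterogeneity at most $nL\Delta_f$. Let $t=\lfloor T/K\rfloor+1\le T$.

With probability $\pi(nG)^{t-1}\ge\pi(nG)^{T/K}$, all masks in the first $t-1$ rounds vanish. The models in rounds $1,\dots,t$ then do not depend on the sign. By (9), one sign has

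$$X_{\rm avg}^2\ge\frac{tG^2}T>\epsilon^2.$$

Hence one of the two instances has failure probability at least $\frac12\pi(nG)^{T/K}$. Apply Lemma 6 with $s=nG$ and $w=1/K$. ∎

**Proof of Theorem 1, part 2.** Let $\vartheta=\min_{j<\bar j}J(u_j)/u_j^2$.

*Step 1: $\vartheta\epsilon^2\ge E_{\rm avg}/81$.* For $u\in[\epsilon,G]$, Lemma 1 gives

$$\frac{\epsilon^2J(u)}{u^2}\ge\min\Big\{nI(\epsilon),\ \frac{I(nG)}K,\ I(n\epsilon),\ \frac{nI(G)}K\Big\}.$$

The third term is at least the first if $n\epsilon\le\sigma$, and at least the second otherwise. The fourth term is at least the first if $G\le\sigma$, and at least the second otherwise. The minimum therefore equals $E_{\rm avg}$. Since $u_j<9G$ for $j<\bar j$ and $J$ is non-decreasing, the claim follows.

*Step 2: the errors.* Say that level $j<\bar j$ *fails* in stage $k$ if $\|v_j-\nabla f(x^k)\|>C_1u_j$. Let $r_k=2u_j$ for the largest failing level $j$, and let $r_k=\epsilon$ if no level fails.

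If $\|\nabla f(x^k)\|\le C_1u_{\bar j}$, all levels with $u_l\ge r_k$ are accurate. The level equal to $r_k$ then passes the selection test, so the selected level is no larger. This gives

$$\|v^k-\nabla f(x^k)\|\le3C_1r_k.\tag{11}$$

Put $\nu=c_1b\vartheta/8$, so that $4\nu u_j^2\le c_1bJ(u_j)/2$. By Lemma 4 and the inequality $e^y-1\le ye^y$,

$$\mathbb E\big[e^{\nu r_k^2}\mid\text{past}\big]\le e^{\nu\epsilon^2}+8\nu\sum_{j<\bar j}u_j^2\,e^{-c_1bJ(u_j)/2}.$$

We may assume $c_1b\ge8b_0$. By part 3 of Lemma 1, the $j$-th exponential is then at most $e^{-4}16^{-j}$. The right-hand side is thus at most $e^{\nu\epsilon^2}+\nu\epsilon^2\le e^{2\nu\epsilon^2}$.

By Chernoff's bound, $\sum_kr_k^2\le3N\epsilon^2$ except with probability $e^{-\nu N\epsilon^2}\le e^{-cTE_{\rm avg}}$.

*Step 3: descent.* On this event, suppose that (11) holds in all stages before $k$. Then (6) gives

$$\|\nabla f(x^k)\|^2\le2L\big(f(x^k)-f^\star\big)\le2L\Delta_f+27C_1^2N\epsilon^2\le(C_1u_{\bar j})^2.$$

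By induction, (11) holds in every stage. Summing (6) gives $\sum_k\|\nabla f(x^k)\|^2\le29C_1^2N\epsilon^2$. Each stage lasts at most $2T/N$ rounds, so $X_{\rm avg}^2\le58C_1^2\epsilon^2$. ∎

**Proof of Lemma 5.** Let $\theta=\theta(\epsilon,m\epsilon)$, so that $n\theta\epsilon=E_{\rm rep}$. Write $d_{i,k}=\|y_i^k-\nabla f_i(x^k)\|$.

*Step 1: initialization.* Let $e_i$ be the error of the initial median, and let $\varrho=(K+H)\epsilon$. By part 2 of Lemma 3 with batch size $bN$, except with probability $e^{-cTE_{\rm rep}}$,

$$\sum_i\min\{(e_i-B)_+,3m\epsilon\}\le2n\epsilon.$$

If $m\ge n$, no term is truncated. If $m<n$, then $\varrho=m\epsilon$. In both cases, $\sum_i\min\{(e_i-B)_+,2\varrho\}\le2n\epsilon$.

The projection gives

$$d_{i,1}\le\min\{e_i,2\varrho\}+\big(\|\nabla f_i(x^1)\|-\varrho\big)_+.$$

The last term vanishes if $H=\infty$, and is otherwise at most $\|\nabla f_i(x^1)\|^2/(4\varrho)$. Moreover, $\frac1n\sum_i\|\nabla f_i(x^1)\|^2\le\Delta_g+2L\Delta_f\le2\varrho\epsilon$. Therefore

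$$\frac1n\sum_i(d_{i,1}-B)_+\le3\epsilon.\tag{12}$$

*Step 2: one update.* Fix an agent and drop its index from $d$, $y$ and $\hat g$. For $k\ge2$, let

$$e_k=\|\hat g^k-\nabla f_i(x^k)\|,\qquad a=\|y^{k-1}-\nabla f_i(x^k)\|\le d_{k-1}+\epsilon.$$

We have $y^k=(1-t)y^{k-1}+t\hat g^k$ for some $t\in(0,1]$, so $d_k\le(1-t)a+te_k$. If $t=1$ or $a\le3e_k$, this gives $d_k\le3e_k$. Otherwise $t\ge4\epsilon/(a+e_k)$, and

$$d_k\le a-4\epsilon\,\frac{a-e_k}{a+e_k}\le a-2\epsilon.$$

In all cases $d_k\le a+4\epsilon$. Hence

$$d_k\le d_{k-1}+5\epsilon\qquad\text{and}\qquad d_k\le\max\{3e_k,\ d_{k-1}-\epsilon\}.\tag{13}$$

*Step 3: a dominating walk.* Set $V_1=0$. For $k\ge2$, let $\xi_k$ be the indicator of the event $3e_k>B+\epsilon(V_{k-1}-1)$. Define

$$V_k=\begin{cases}V_{k-1}+5,&\xi_k=1,\\(V_{k-1}-1)_+,&\xi_k=0.\end{cases}$$

Induction using (13) gives

$$d_k\le(d_1-B)_++B+\epsilon V_k.\tag{14}$$

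Let $V_*=\min\{5N,\lceil8\sqrt{nN}\rceil\}$ and $\tilde V_k=\min\{V_k,V_*\}$. Since $m\ge\min\{K,\sqrt{nK}\}$, we have $V_*\le Cm$.

Define $\Psi(V)=\sum_{j=1}^V\min\{j,V_*\}$ and $h_k=6\tilde V_{k-1}+15$. Checking the two values of $\xi_k$ shows that

$$\Psi(V_k)-\Psi(V_{k-1})\le-\tilde V_{k-1}+\xi_kh_k.$$

Summing over $k$ and using $\Psi(V_N)\ge\tilde V_N$, we get

$$\sum_{k=1}^N\tilde V_k\le\sum_{k=2}^N\xi_kh_k.\tag{15}$$

*Step 4: the area under the walks.* Let $w=(B+\epsilon(V_{k-1}-1))/3$. By (8), we have $w\ge200\sigma$ and $w\ge\epsilon(V_{k-1}+3)/3$. Lemma 1 and $V_*\le Cm$ give

$$I(w)\ge\theta\epsilon\min\{(V_{k-1}+3)/3,\ m\}\ge c\,\theta\epsilon h_k.$$

We can therefore choose a deterministic $\nu\asymp b\theta\epsilon$ such that $\nu h_k\le bI(w)/24$ always holds. Part 1 of Lemma 3, together with $I(w)\ge1$ and $b\ge60$, yields

$$\mathbb E\big[e^{\nu\xi_kh_k}\mid\text{past}\big]\le1+\nu h_k\,e^{\nu h_k}e^{-bI(w)/12}\le1+\nu h_k\,e^{-b/24}\le e^{\nu h_k/12}.$$

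Within a stage, the agents' batches are conditionally independent. Apply Chernoff's bound to the sum over agents and stages, and use (15). Except with probability $e^{-\nu nN}\le e^{-cTE_{\rm rep}}$,

$$\sum_{i,k}\tilde V_{i,k}\le\frac1{12}\sum_{i}\sum_{k\ge2}h_{i,k}+nN\le\frac12\sum_{i,k}\tilde V_{i,k}+\frac94nN.$$

Thus $\sum_{i,k}\tilde V_{i,k}\le5nN$.

On this event no walk exceeds $V_*$. If $V_*=5N$, this is automatic. Otherwise, a walk that starts at zero and rises by at most 5 per step would contribute at least

$$\sum_{j\ge0}(V_*-5j)_+\ge V_*^2/10>5nN$$

on its way past $V_*$, which is impossible. Hence $\sum_{i,k}V_{i,k}\le5nN$. Combining this with (12) and (14) proves the lemma. ∎

**Proof of Theorem 2, part 2.** Apply part 3 of Lemma 3 in each stage, conditionally on the model and the trackers. Chernoff's bound gives $\sum_kZ_k\le CN\epsilon$, except with probability $e^{-cTE_{\rm rep}}$.

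Together with Lemma 5, this yields $\frac1N\sum_k\|v^k-\nabla f(x^k)\|\le C\epsilon$. Summing (7), we obtain

$$X_{\rm rep}\le\frac{L\Delta_f}{N\epsilon}+2C\epsilon+\frac\epsilon2\le(2C+2)\epsilon.\qquad∎$$

**Proof of Theorem 2, part 1.** We verify the hypothesis of Lemma 6 with $s=m\epsilon$ and $w=n/m$.

*Case 1: $n>K$ and $H>K$.* Here $m\asymp\min\{n,H\}$. Let $k=\max\{1,\lceil4n/H\rceil\}\le n$. The pair $\mathcal Q(2\epsilon,k)$ satisfies Assumption 1, and $k\asymp n/m$. The hypothesis follows from (10) and Lemmas 1 and 2.

*Case 2: $n\le K$ or $H\le K$.* Here $m\asymp\min\{\sqrt{nK},K\}$. Define

$$k=\Big\lceil\frac{576n}K\Big\rceil\le n,\qquad s_0=\epsilon\sqrt{\frac{nK}k}\asymp m\epsilon,\qquad P=\frac{\Delta_f}{3\epsilon},\qquad\ell=\frac{2s_0}L.$$

Then $P/\ell=\frac16\sqrt{kK/n}\ge4$. The integer $R=\lfloor P/\ell\rfloor$ therefore satisfies

$$R\ge4,\qquad\frac{2k}R\le24\sqrt{\frac{kn}K}=\frac{24n\epsilon}{s_0}\le\frac{Cn}m.\tag{16}$$

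For $j\in[R]$, let $h_j$ be the $P$-periodic function whose restriction to $[0,P]$ is the tent of height $s_0$, with slopes $\pm L$, supported on $[(j-1)\ell,j\ell]$. Instance $j$ has

$$f_i'(x)=-3\epsilon+h_j(x)\mathbf 1\{i\le k\}.$$

Agents $i\le k$ use masked oracles with $r=-3\epsilon$ and $s=s_0$. The other agents use exact oracles.

Each local derivative is $L$-Lipschitz. The tent has area $s_0^2/L=n\Delta_f/k$, so $f'=-3\epsilon+\frac knh_j$ integrates to zero over a period. Thus $f$ is periodic. Since $f'\ge-3\epsilon$, we have $f(0)-f^\star\le3\epsilon P=\Delta_f$.

All local derivatives agree at zero, so Assumption 1 holds for every $\Delta_g\ge0$. At any point the heterogeneity is at most $ks_0^2/n=L\Delta_f$, as claimed in Remark 3.

Fix the seed, and consider the *reference run* in which every answer is $-3\epsilon$. Let $T_j$ be the number of its queries that agents $i\le k$ make in the set $\{h_j>0\}$. These sets are disjoint, which has two consequences.

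- Since $\sum_jT_j\le kT$, fewer than $R/2$ indices have $T_j>2kT/R$.
- At most one of the sets contains more than half of the reported list.

At least $R/2-1\ge R/4$ indices have neither property. Take such an index $j$. On instance $j$, the actual run coincides with the reference run with probability $\pi(s_0)^{T_j}\ge\pi(s_0)^{2kT/R}$. In that event, at least half of the reported points have $|f'|=3\epsilon$, so $X_{\rm rep}>\epsilon$.

Averaging over $j$ and over the seed shows that some instance satisfies

$$\mathbb P(X_{\rm rep}>\epsilon)\ge\tfrac14\,\pi(s_0)^{2kT/R}.$$

By (16), Lemmas 1 and 2, and $s_0\asymp m\epsilon$, this is the hypothesis of Lemma 6. ∎

**Proof of Proposition 1.** Since $m\ge n$, Lemma 1 gives $J(\epsilon)\ge E_{\rm rep}$.

Run Algorithm 1 with parameter $\epsilon$ for half of the rounds. Except with probability $3e^{-cTE_{\rm rep}}$, at least $3/4$ of its $N$ points have gradient norm at most $\tau=C\epsilon$.

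Now perform $\Lambda$ halving phases. With $M$ points remaining, compute $v(\epsilon)$ at each of them using batch size $b'=\lfloor T/(8\Lambda M)\rfloor$, and keep the $M/2$ points with the smallest $\|v(\epsilon)\|$. This takes at most $T/2$ rounds in total.

The estimates are conditionally independent, and $b'J(\epsilon)\ge b'/b_0$ exceeds any required constant. By Lemma 4, the probability that more than $M/16$ of them have error above $C_1\epsilon$ is at most

$$2^M\big(2e^{-c_1b'J(\epsilon)}\big)^{M/16}\le e^{-cTJ(\epsilon)/\Lambda}.$$

Outside this event, more than half of the estimates have norm at most $\tau+C_1\epsilon$, and hence so do all retained estimates. At least $7/8$ of the retained estimates are accurate. Their points have gradient norm at most $\tau+2C_1\epsilon$.

The property that $3/4$ of the points have gradient norm at most $\tau$ is thus preserved, with $\tau$ increased by $2C_1\epsilon$. After $\Lambda$ phases a single point remains, and it satisfies the claim. ∎

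### D.2 Proofs for PŁ Costs

**Proof of Theorem 3.** For part 1, the pair $\mathcal Q(2\epsilon,1)$ has gap $2\epsilon^2/\mu$ and heterogeneity at most $4n\epsilon^2$. Apply (10), followed by Lemma 6 with $s=n\epsilon$ and $w=1$. All instances used have $\mu$-strongly convex quadratic local costs.

For part 2, Lemma 4 shows that all $N$ estimates have error at most $C_1\epsilon$, except with probability $2Ne^{-c_1bJ(\epsilon)}$. On this event, (6) and Assumption 2 give

$$f(x^{k+1})-f^\star\le\Big(1-\frac\mu L\Big)\big(f(x^k)-f^\star\big)+\frac{C_1^2\epsilon^2}{2L}.$$

By the choice of $N$, it follows that $X_{\rm PL}^2\le(1+C_1^2/2)\epsilon^2$. ∎

## E On the Speed-up

**Proof of Corollary 1.** For fixed $a>0$, we have $I(na)=\Theta(\phi(n))$, and $\phi(n)\le n$. When $\Delta_g=\infty$, we also have $m=n$ for $n\ge K$. Hence $E_{\rm avg}$, $E_{\rm rep}$ and $J(\epsilon)$ are all $\Theta(\phi(n))$, and the first two claims follow from Theorems 1–3.

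If the costs are identical, send all samples of each batch to one agent and run the single-agent method with batch size $nb$. Our proofs use only that the samples in a batch are independent, share their mean and satisfy Assumption 3. The resulting exponent is therefore at least a constant times $n$ times the single-agent exponent. This also gives the second column of Table 1. ∎

**Derivation of (5).** Let $p=2$ and $nG\ge\sigma$. If $\epsilon\le\sigma$, then $nI(\epsilon)=n\epsilon^2/\sigma^2$. If $\epsilon>\sigma$, Lemma 1 gives $I(nG)/K\le nI(\epsilon)\le n\epsilon^2/\sigma^2$. In both cases,

$$\frac1{E_{\rm avg}}\asymp\frac1{\epsilon^2}\Big[\frac{\sigma^2}n+\frac{L\Delta_f}{\phi(nG/\sigma)}\Big].$$

Solving $T\ge C\big(Kb_0+\log(1/\delta)/E_{\rm avg}\big)$ for $\epsilon^2$ gives (5). If the solution exceeds $L\Delta_f/576$, staying at $x^1$ already satisfies (5).

Conversely, take $\epsilon^2$ to be a sufficiently small multiple of the last term of (5), assuming that this term is below $L\Delta_f$. Then $K\ge576$, and part 1 of Theorem 1 gives a failure probability of at least $\frac14\sqrt\delta$. This exceeds $\delta$ for every $\delta<1/16$.
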